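# Diffusion maps for rough and singular distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Coifman and Lafon identifies the small-scale limit of a family of random walks, indexed by a parameter $\alpha$, for data with a smooth positive density on a compact manifold. For the Gaussian kernel, we replace smoothness by necessary and sufficient conditions. Suppose first that the density is bounded above and below and that the manifold is closed. For $\alpha\neq1$ the generators converge exactly when the density lies in $H^1$, and for $\alpha=1$ exactly when it lies in the little Zygmund class of $L^2$. We then take $\alpha=1$ and an arbitrary doubling measure, on a manifold with or without boundary. Recovery of the heat kernel and recovery of the eigenvalues are both equivalent to the convergence in measure of the doubling ratio to $2^d$. Some purely singular measures satisfy this condition. The criterion extends to finite data sets, with no assumption on how they were drawn.

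*Keywords:* Diffusion maps; Graph Laplacian; Density normalization; Doubling measures; Zygmund class; Spectral convergence

## 1. Introduction

A data set carries two kinds of information: the shape of the set on which the points lie, and the way they are spread over it. Spectral methods such as Laplacian eigenmaps [2] mix the two. To separate them, Coifman and Lafon [1] divide the affinity kernel by a power $\alpha$ of a density estimate before forming a random walk. Their main result [1, Theorem 2] gives the limit of the generator of this walk. At $\alpha=1$ the density drops out, and the powers of the walk approach the Neumann heat kernel [1, Proposition 3]. This is usually read as saying that the distribution of the points is irrelevant. The proof, however, uses a Taylor expansion of the density.

Later work has strengthened the conclusion in many ways. Pointwise results for random samples appear in [3,4], spectral rates in [6–8], and boundaries are studied in [9,10]. Cheng and Wu [11] obtain uniform rates for the heat semigroup when the density is $C^3$. The hypothesis on the distribution has changed less. Lipschitz densities are allowed in [6,12], and continuous ones in the variational theory of spectral clustering [5]. Closest to our setting, Divol [13] controls the sampling error of the eigenvalues for very general doubling measures. His comparison is with the population operator at the same bandwidth, so it does not determine whether that operator has the right limit. We know of no earlier necessary and sufficient condition on the distribution, and of no earlier recovery theorem for measures that are singular with respect to the volume.

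In this paper we give such conditions for the unmodified construction of [1] with a Gaussian kernel. The generator and the heat kernel turn out to have very different thresholds. The generator needs about one derivative of the density, even at $\alpha=1$. The heat kernel needs no density at all, but the distribution must look uniform on most small balls. When it does not, the spectrum always reveals the failure.

Section 2 recalls the construction and states the exact form of the generator theorem. Section 3 treats the heat kernel and the spectrum, and Section 4 treats finite data. The proofs occupy three appendices.

## 2. Anisotropic diffusions for rough densities

Let $\mathcal M\subset\mathbb R^n$ be a compact connected $C^\infty$ submanifold of dimension $d\ge1$, with smooth and possibly empty boundary. We write $dx$ for its volume, $\|\cdot\|$ for the norm of $L^2=L^2(\mathcal M,dx)$, and $B(x,r)$ for a closed Euclidean ball intersected with $\mathcal M$. Let $\Delta\ge0$ be the Neumann Laplace–Beltrami operator, with eigenvalues $\lambda_0\le\lambda_1\le\cdots$. Let $E$ be the space of finite linear combinations of its eigenfunctions, that is, the union of the spaces $E_K$ of [1]. Throughout, $h=\sqrt\varepsilon\le1$.

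### 2.1. The family of diffusions attached to a measure

The construction of [1] makes sense for any finite nonzero positive measure $\mu$ on $\mathcal M$.

> (1) Set $k(x,y)=(4\pi\varepsilon)^{-d/2}e^{-|x-y|^2/4\varepsilon}$. For a measure $\sigma$, let $K\sigma(x)=\int k(x,y)\,d\sigma(y)$. A function $\phi$ is identified with the measure $\phi\,dx$.
>
> (2) Form the density estimate $q_\varepsilon=K\mu$ and the reweighted measure $\nu=q_\varepsilon^{-\alpha}\mu$.
>
> (3) Define $P_{\varepsilon,\alpha}f=K(f\nu)/K\nu$ and $L_{\varepsilon,\alpha}=(I-P_{\varepsilon,\alpha})/\varepsilon$.

The function $P_{\varepsilon,\alpha}f$ is defined at every point of $\mathcal M$, whatever the support of $\mu$. We say that *the generator converges* if $L_{\varepsilon,\alpha}f$ has a limit in $L^2$ as $\varepsilon\to0$ for every $f\in E$. The smoothness of a density $q$ will be measured by

$$\omega(t)=\inf_{u\in H^2(\mathcal M)}\big(\|q-u\|+t^2\|u\|_{H^2}\big).$$

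**Theorem 1.** *Let $\mu=q\,dx$, where $q$ is measurable and bounded above and below by positive constants.*

*(a) Let $\alpha\ne1$. The generator converges if and only if $Vq\in L^2$ for every smooth vector field $V$ on $\mathcal M$ tangent to $\partial\mathcal M$. Otherwise $\|L_{\varepsilon,\alpha}f\|\to\infty$ for some $f\in E$.*

*(b) Let $\alpha=1$. The generator converges if $\omega(t)=o(t)$ as $t\to0$. When $\partial\mathcal M=\emptyset$, this condition is also necessary.*

*(c) Let $\partial\mathcal M=\emptyset$ and $0<s<1$. Then $\|L_{\varepsilon,1}f-\Delta f\|=O(\varepsilon^{s/2})$ for every $f\in E$ if and only if $\omega(t)=O(t^{1+s})$.*

*Whenever the generator converges, its limit is*

$$\Delta f-2(1-\alpha)\,\frac{\nabla f\cdot\nabla q}{q},\tag{1}$$

*where the second term is absent for $\alpha=1$.*

Here $Vq$ is a distributional derivative in the interior. For smooth $q$, expression (1) equals $q^{\alpha-1}[\Delta(fq^{1-\alpha})-f\Delta(q^{1-\alpha})]$, the limit found in [1]. Appendix B contains the proof.

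### 2.2. The case $\alpha\neq1$: one derivative in $L^2$

On a closed manifold the condition in (a) says that $q\in H^1$. It allows discontinuous densities when $d\ge2$. Near a boundary it is weaker than $H^1$, because the normal derivative need only be square integrable after multiplication by the distance to $\partial\mathcal M$. This part of the theorem is in the spirit of the nonlocal characterization of Sobolev spaces in [24].

### 2.3. The case $\alpha=1$: Zygmund's class

In charts, $\omega(t)=o(t)$ means that the second differences $q(\cdot+u)-2q+q(\cdot-u)$ are $o(|u|)$ in $L^2$. This is the $L^2$ form of Zygmund's smoothness condition [16]. The condition in (c) defines the Besov space $B^{1+s}_{2,\infty}$.

As an example, take on the unit circle

$$q(x)=2+\sum_{j\ge1}c_j2^{-j}\cos(2^jx),\qquad |c_j|\le1 .$$

For $\alpha\ne1$ the generator converges exactly when $\sum c_j^2<\infty$. For $\alpha=1$ it converges exactly when $c_j\to0$. The choice $c_j=1$ gives a density that is Hölder continuous of every order less than one, and for which the generator converges for no value of $\alpha$.

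## 3. Heat kernel and spectrum for singular distributions

### 3.1. The criterion

We now fix $\alpha=1$. The walk is reversible with respect to $\pi=(K\nu)\,\nu$, and $P_{\varepsilon,1}$ is a compact positive semi-definite contraction of $L^2(\pi)$. Let $\lambda_0^\varepsilon\le\lambda_1^\varepsilon\le\cdots$ be the eigenvalues of $L_{\varepsilon,1}$ on this space. The measure $\mu$ is *doubling* if, for some $D$,

$$0<\mu(B(x,2r))\le D\,\mu(B(x,r))\tag{2}$$

for all $x\in\mathcal M$ and $r>0$.

**Theorem 2.** *Let $\mu$ be doubling. The following are equivalent.*

*(i) As $r\to0$, the ratio $\mu(B(x,2r))/\mu(B(x,r))$ tends to $2^d$ in measure with respect to $dx$.*

*(ii) $P_{\varepsilon,1}^{\lfloor t/\varepsilon\rfloor}f\to e^{-t\Delta}f$ in $L^2$ for every $t>0$ and every continuous $f$.*

*(iii) $\lambda_l^\varepsilon\to\lambda_l$ for every $l$.*

*If they hold and $(v_l)$ are orthonormal eigenvectors for $(\lambda_l^\varepsilon)$, then every sequence $\varepsilon\to0$ has a subsequence along which the functions $P_{\varepsilon,1}v_l$ converge in $L^2$ to orthonormal eigenfunctions for $(\lambda_l)$. If they fail, there are $c>0$ and a sequence $\varepsilon_j\to0$ such that*

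$$\limsup_{j\to\infty}\lambda_l^{\varepsilon_j}\le(1-c)\lambda_l\quad\text{for all large } l.\tag{3}$$

Condition (i) is a version in measure of the asymptotically optimal doubling condition of [17]. The proof, in Appendix C, rests on a rigidity property. Because the Gaussian is positive definite, the mean square step of the walk is at most $2d\varepsilon(1+o(1))$, the value for Brownian motion. Equality forces $\mu$ to be locally uniform, and Weyl's law detects any deficit.

### 3.2. Examples

By Lebesgue's differentiation theorem, (i) holds whenever the absolutely continuous part of $\mu$ has an almost everywhere positive density. This covers all the densities of Theorem 1, including those whose generator diverges. For these densities $\pi$ is comparable to $dx$, so (ii) extends to all $f\in L^2$. It also covers all Muckenhoupt weights, which may vanish or be unbounded.

For singular examples we use Kahane's construction [18] on $[0,1]$. At generation $j$, divide the mass of each triadic interval among its thirds in the proportions $(a_j,1-2a_j,a_j)$, where $1/4\le a_j\le2/5$. Adjacent intervals of one generation have masses within a factor 2 of each other, so the limit $\mu$ is doubling. *It satisfies (i) if and only if $a_j\to1/3$.*

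Indeed, suppose that $a_j\to1/3$. Fix a large $p$, and choose $j$ with $3^{-j}\asymp r$. Outside a set of points $x$ of measure $O(3^{-p})$, the ball $B(x,2r)$ lies in a single interval of generation $j-p$. The subintervals of generation $j+p$ of that interval have asymptotically equal masses, so the doubling ratio is $2+O(3^{-p})+o(1)$. Conversely, (i) implies flatness at the scales $h=3^{-j}$ in the sense of Appendix C. The relative mass of a middle third must then tend to $1/3$.

By Kakutani's theorem [19], $\mu$ is singular when $\sum(a_j-1/3)^2=\infty$. Diffusion maps therefore recover the heat kernel from some purely singular distributions. They fail for every constant choice $a_j=a\ne1/3$.

The doubling hypothesis cannot simply be dropped. Let $d\ge3$ and $\mu=dx+\delta_{x_0}$, which satisfies (i). The walk leaves $x_0$ with probability at most

$$C\int\min\{1,k(x_0,y)\}\,dy=O\big(h^d|\log h|^{d/2}\big)=o(\varepsilon),$$

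while $\pi(\{x_0\})/\pi(\mathcal M)\to0$. Testing with the indicator of $x_0$ gives $\lambda_1^\varepsilon\to0$.

## 4. Finite data sets

A finite set cannot be doubling below the spacing of its points. As in [13], we therefore impose (2) only for $r\ge h$. The ratio in (i) is replaced by

$$\beta_h(\mu)=\int_{\mathcal M}\int_0^1\frac{\big|\mu(B(x,2sh))-2^d\mu(B(x,sh))\big|}{\mu(B(x,h))}\,ds\,dx .$$

**Theorem 3.** *Let $\varepsilon_j\to0$, and let $\mu_j$ be finite measures that satisfy (2) for all $x\in\mathcal M$ and $r\ge h_j$, with a common $D$. Build the $j$th walk from $\mu_j$ and $\varepsilon_j$, with $\alpha=1$. Along this sequence, each of (ii) and (iii) is equivalent to $\beta_{h_j}(\mu_j)\to0$. In that case the eigenvectors converge as in Theorem 2. Otherwise (3) holds along a subsequence.*

The theorem applies to counting measures of deterministic or dependent samples. For independent samples it takes the following form.

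**Corollary 4.** *Build the walk from $N$ independent samples of a doubling probability measure $\mu$. Suppose that $h_N\to0$ and $N\inf_x\mu(B(x,h_N))/\log N\to\infty$. Then $\lambda_l^{\varepsilon_N}\to\lambda_l$ in probability for every $l$ if and only if $\beta_{h_N}(\mu)\to0$. This holds in particular under (i).*

## 5. Conclusion

We have determined how much regularity the limit theorems of diffusion maps require. For densities bounded above and below on a closed manifold, the generator requires $H^1$ when $\alpha\neq1$ and Zygmund smoothness when $\alpha=1$. Among doubling measures, the normalization $\alpha=1$ removes the distribution from the heat kernel and the spectrum exactly when the doubling ratio is asymptotically Euclidean.

Three questions are not settled here: the exact condition for the generator when $\alpha=1$ and $\partial\mathcal M\neq\emptyset$, the case of non-Gaussian kernels, and the case of measures that are not doubling.

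## Appendix A. Kernel estimates and blow-ups

We drop the indices of $P$ and $L$, write $z=y-x$, and let $\Pi_x$ be the orthogonal projection onto $T_x\mathcal M$. Constants may depend on $\mathcal M$, $\alpha$, $D$, the bounds on $q$ and fixed test functions, but never on $\varepsilon$. We use three standard facts:

- $\operatorname{vol}B(x,r)\asymp r^d$ for $r\le1$;
- $x$ and $y$ are joined in $\mathcal M$ by a path of length at most $C|z|$;
- $|z-\Pi_xz|\le C|z|^2$.

Let $\tilde k$ denote any kernel of the form $e^{C|z|/h}k$. If $\sigma(B(x,h))\le Ch^d$ for all $x$, then Fubini's theorem gives, for $F\ge0$,

$$\int F\,d\sigma\le C\int\sup_{B(x,h)}F\,dx,\qquad\text{and hence}\qquad\int\tilde k(x,y)\,d\sigma(y)\le C.\tag{A.1}$$

By Schur's test, kernels bounded by $C\tilde k$ act with uniformly bounded norm between the $L^2$ spaces of such measures.

Call a kernel *admissible* if it is a finite sum of terms $b=h^{-j}F(x,y)k(x,y)$, where $j\ge0$ is an integer and $F$ is smooth, independent of $\varepsilon$, and $O(|z|^j)$. Let $Q_x$ be the Taylor term of degree $j$ of $F(x,\cdot)$ at $x$, a polynomial on $T_x\mathcal M$. Put $\Gamma(u)=(4\pi)^{-d/2}e^{-|u|^2/4}$ and

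$$b[\sigma](x)=\int b(x,y)\,d\sigma(y),\qquad c_b(x)=\int_{T_x\mathcal M}Q_x(u)\Gamma(u)\,du,$$

extended linearly to sums. Let $\theta(x)=h+e^{-\operatorname{dist}(x,\partial\mathcal M)/h}$, with $\theta=h$ if there is no boundary.

**Lemma 5.** *If $b$ is admissible, then $|b[1]-c_b|\le C\theta$. Moreover, $b[\phi_\varepsilon]\to c_b\phi$ in $L^2$ whenever $\phi_\varepsilon\to\phi$ in $L^2$.*

**Proof.** Extend $\mathcal M$ and $F$ slightly across the boundary. This changes $b[1]$ by a Gaussian tail, which is $O(\theta)$. In the coordinates $u=\Pi_xz$ we have

$$|z|^2=|u|^2+O(|u|^4),\qquad dy=(1+O(|u|^2))\,du,\qquad F=Q_x(u)+O(|u|^{j+1}).$$

Rescaling $u$ by $h$ gives the first claim. The second follows for a fixed continuous $\phi$, and then in general by Schur's test. □

Two admissible kernels will be used repeatedly. For a smooth function $f$ and a smooth vector field $V$, set

$$b_f=\frac{f(y)-f(x)-\nabla f(x)\cdot z}{\varepsilon}\,k,\qquad b_V=\Big(\operatorname{div}V(y)-\frac{(V(y)-V(x))\cdot z}{2\varepsilon}\Big)k .$$

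Since $\Gamma$ has covariance $2I$ on $T_x\mathcal M$, we get $c_{b_f}=-\Delta f$ and $c_{b_V}=0$. Note that $b_V=(V_x+V_y+\operatorname{div}V(y))k$, where a subscript shows the variable on which $V$ acts. From $\nabla_xk=k\,\Pi_xz/2\varepsilon$ we obtain the exact identity

$$-(K\nu)\,Lf=2\nabla f\cdot\nabla K\nu+b_f[\nu].\tag{A.2}$$

For the rest of this appendix, $\alpha=1$ and (2) holds for $r\ge h$. Then $\mu(B(x,Rh))\le DR^{\log_2D}\mu(B(x,h))$ for $R\ge1$. Hence $q_\varepsilon\asymp h^{-d}\mu(B(x,h))$ on $B(x,h)$, and so

$$\nu(B(x,h))\asymp h^d,\qquad K\nu\asymp1,\qquad\pi\asymp\nu.\tag{A.3}$$

We next use tangent measures in the manner of Preiss [20]. Let $h_j\to0$ and $x_j\to x$, with $x$ an interior point. Push $\mu_j/\mu_j(B(x_j,h_j))$ forward by $y\mapsto(y-x_j)/h_j$. The resulting measures have uniform polynomial growth and give mass 1 to the closed unit ball. A subsequence therefore converges vaguely to a nonzero measure $\tilde\mu$ of polynomial growth on $T_x\mathcal M\cong\mathbb R^d$. We call $\tilde\mu$ a *blow-up*.

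By the growth bound, the convolutions with $\Gamma$ converge locally uniformly on $\mathbb R^n$, with all derivatives. It follows that the push-forwards of $h_j^{-d}\nu_j$ converge vaguely to $\tilde\nu=\tilde\mu/(\Gamma*\tilde\mu)$. By (A.3) they too have uniform polynomial growth. Thus $K\nu_j(x_j+h_j\,\cdot)\to\Gamma*\tilde\nu$ locally uniformly with all derivatives.

The first case of the next lemma reduces to a convolution equation of Choquet–Deny type [21].

**Lemma 6.** *A blow-up $\tilde\mu$ is a multiple of Lebesgue measure if either*

*(a) $\Gamma*\tilde\nu$ is constant on $\mathbb R^d$, or*

*(b) $\tilde\mu(B(u,2s))=2^d\tilde\mu(B(u,s))$ for almost every $(u,s)\in\mathbb R^d\times(0,1)$, the balls being those of $\mathbb R^d$.*

**Proof.** Let $U$ be the Fourier transform of $\tilde\mu$. It suffices to show that $|\xi|^2U=0$, because $\tilde\mu$ is then a nonnegative harmonic function, hence a constant.

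(a) The Fourier transform of $\Gamma$ has no zeros, so $\tilde\nu=c\,du$ for a constant $c$. Therefore $\tilde\mu=c\,\Gamma*\tilde\mu$, that is, $(1-ce^{-|\xi|^2})U=0$. There are nonnegative Schwartz functions with spectrum arbitrarily close to $0$ that are positive at a given point of $\operatorname{supp}\tilde\mu$. Hence $0\in\operatorname{supp}U$, which forces $c=1$. Finally, $(1-e^{-|\xi|^2})/|\xi|^2$ is smooth and has no zeros.

(b) Let $J$ be the Fourier transform of the indicator of the unit ball. For almost every $s\in(0,1)$ we have $(J(2s\xi)-J(s\xi))U=0$. The function $J$ is an entire function of $|\xi|^2$ with a nonzero linear term. On any fixed ball and for small $s$, the multiplier is therefore $|\xi|^2$ times a smooth function without zeros. □

## Appendix B. Asymptotics for the generator

We prove Theorem 1. Here $\nu=w\,dx$ with $w=q\,q_\varepsilon^{-\alpha}$. The functions $q_\varepsilon$, $w$ and $Kw$ are uniformly bounded above and below. By Lemma 5, $q_\varepsilon\to q$ in $L^2$, both $w$ and $Kw$ tend to $g=q^{1-\alpha}$, and $b_f[w]\to-g\Delta f$.

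Let $f\in E$ and $V=\nabla f$. This field is tangent to the boundary by the Neumann condition. Identity (A.2) has two consequences:

- $Lf$ converges in $L^2$ if and only if $VKw$ does. The limit of $VKw$ must then be the distribution $Vg$, so $Lf\to\Delta f-2Vg/g$.
- If $\|Lf\|$ is bounded along a sequence $\varepsilon\to0$, then $Vg\in L^2$.

The first gives formula (1), once the chain rule is justified below for $\alpha\ne1$.

### B.1. Proof of part (a)

Let $V$ be tangent to $\partial\mathcal M$, and let $\phi$ be bounded with $V\phi\in L^2$. Integration by parts gives the Friedrichs commutator formula

$$VK\phi=K(V\phi)+b_V[\phi].\tag{B.1}$$

There is no boundary term. To see this, insert cutoffs $\chi(\operatorname{dist}(\cdot,\partial\mathcal M)/t)$ that vanish near the boundary. Their derivatives along $V$ are uniformly bounded and tend to zero in the interior as $t\to0$.

Suppose that $Vq\in L^2$. By (B.1) and Lemma 5, $Vq_\varepsilon\to Vq$ in $L^2$. Hence

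$$Vw=q_\varepsilon^{-\alpha}Vq-\alpha q\,q_\varepsilon^{-\alpha-1}Vq_\varepsilon\to(1-\alpha)q^{-\alpha}Vq\quad\text{in }L^2 .$$

A second use of (B.1) shows that $VKw$ has the same limit. This proves sufficiency, and the argument is valid for $\alpha=1$ as well.

For necessity, suppose that $\|Lf\|$ tends to infinity for no $f\in E$. Then $\nabla f\cdot\nabla g\in L^2$ for all $f\in E$. We claim that every smooth field tangent to the boundary is a finite combination of such gradients with smooth coefficients.

First, $E$ is dense for the $C^2$ norm among smooth Neumann functions. Indeed, if $f$ is such a function, then $e^{-t\Delta}(1+\Delta)f\to(1+\Delta)f$ uniformly and with bounded gradient, hence in $C^{1/2}$. Schauder's estimate gives $e^{-t\Delta}f\to f$ in $C^2$, and the eigenfunction expansion of $e^{-t\Delta}f$ converges in $C^\infty$.

Near an interior point, $d$ gradients of elements of $E$ therefore form a frame. Near a boundary point $p$, use boundary normal coordinates. The tangent fields are the smooth combinations of $\partial_1,\dots,\partial_{d-1},x_d\partial_d$. In this basis, the coefficients of $\nabla f$ at $p$ are the tangential gradient of $f$ and $\partial_d^2f(p)$. These are continuous in the $C^2$ norm and can be prescribed freely among smooth Neumann functions. So $d$ gradients of elements of $E$ again form a local basis. A partition of unity proves the claim.

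Thus $Vg\in L^2$ for all tangent $V$, and in particular $g$ is locally $H^1$ in the interior. Since $\alpha\neq1$, the chain rule gives $Vq\in L^2$. □

### B.2. Sufficiency in parts (b) and (c)

Let $\alpha=1$ and $\mathcal R\phi=K\phi-\phi\,K1$. Lemma 5 gives $|\int zk\,dy|\le Ch\theta$. Taylor's formula with integral remainder, in convex charts, and Minkowski's inequality then give

$$\|\mathcal R\phi\|\le Ch^2\|\phi\|_{H^2}+Ch\|\theta\nabla\phi\|.\tag{B.2}$$

The trace inequality on hypersurfaces parallel to the boundary gives $\|\theta\nabla\phi\|^2\le Ch\|\phi\|_{H^1}\|\phi\|_{H^2}$. Also $t\|\phi\|_{H^1}\le C(\|\phi\|+t^2\|\phi\|_{H^2})$. Therefore

$$\|\mathcal R\phi\|\le C(h/t)^{3/2}\big(\|\phi\|+t^2\|\phi\|_{H^2}\big),\qquad h\le t\le1 .$$

Choose $u_t$ that attains $\omega(t)$ within a factor 2, with $u_t=0$ for $t\ge1$. Write $q=(q-u_h)+\sum_{j\ge0}(u_{2^jh}-u_{2^{j+1}h})$. Since $\mathcal R$ is uniformly bounded on $L^2$,

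$$\|\mathcal Rq\|\le C\sum_{j\ge0}2^{-3j/2}\,\omega(2^jh).$$

If $\omega(t)=o(t)$, this is $o(h)$ by dominated convergence.

Let $w_1=1/K1$ be the weight for the constant density. Then $w-w_1=-\mathcal Rq/(q_\varepsilon K1)$. For $V=\nabla f$ with $f\in E$, it follows that

$$\|VK(w-w_1)\|\le Ch^{-1}\|\mathcal Rq\|\to0 .$$

Section B.1 gives $VKw_1\to0$. Hence $VKw\to0$, which proves sufficiency in (b).

If $\partial\mathcal M=\emptyset$, then $\theta=h$, and the expansions in the proof of Lemma 5 give $K1=1+O(h^2)$. Now (B.2) and (A.2) give

$$\|w-1\|\le C(\omega(h)+h^2),\qquad\big\|(Kw)(Lf-\Delta f)+2VKw\big\|\le C(\|w-1\|+h).\tag{B.3}$$

Moreover $VK1=b_V[1]=O(h)$ and $\|VK(w-1)\|\le Ch^{-1}\|w-1\|$. So $\|Lf-\Delta f\|\le C(\omega(h)/h+h)$, which proves sufficiency in (c). □

### B.3. Necessity in parts (b) and (c)

Let $\partial\mathcal M=\emptyset$ and $\alpha=1$, and put $e(h)=\|h\nabla Kw\|$. The weight $w$ depends nonlinearly on $q$. We first show that $q_\varepsilon$ varies slowly, so that one may linearize, outside a set whose volume is controlled by $e(h)^2$. For $\kappa>0$ let

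$$\Omega=\big\{x:\ h|\nabla q_\varepsilon(y)|\le\kappa(1+|x-y|/h)\ \text{ for all }y\in\mathcal M\big\}.$$

**Lemma 7.** *For $h$ small enough in terms of $\kappa$, we have $\operatorname{vol}(\mathcal M\setminus\Omega)\le C_\kappa\,e(h)^2$.*

**Proof.** We claim that there are $R,c_\kappa>0$ such that, for small $h$,

$$h|\nabla q_\varepsilon(y)|>\kappa\quad\Longrightarrow\quad\int_{B(y,Rh)}|h\nabla Kw|^2\,dx\ge c_\kappa h^d .$$

Otherwise there are $h_j\to0$ and points $y_j$ that violate this with $R=j$ and $c_\kappa=1/j$. Take a blow-up along a subsequence of the $y_j$. Then $\Gamma*\tilde\nu$ is constant on $\mathbb R^d$, so $\tilde\mu$ is a multiple of Lebesgue measure by Lemma 6. Since $q$ is bounded, this gives $h_j|\nabla q_{\varepsilon_j}(y_j)|\to0$, a contradiction.

We have $h|\nabla q_\varepsilon|\le C$ everywhere. So every $x\notin\Omega$ lies within $Ch/\kappa$ of a point $y$ with $h|\nabla q_\varepsilon(y)|>\kappa$. The integral of $|h\nabla Kw|^2$ over $B(x,(R+C/\kappa)h)$ is then at least $c_\kappa h^d$. Integrate this inequality over $x\notin\Omega$. □

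**Proposition 8.** *If $e(h)=o(h)$, then $\omega(t)=o(t)$. If $e(h)=O(h^{1+s})$ with $0<s<1$, then $\omega(t)=O(t^{1+s})$.*

**Proof.** Put $a=1/q_\varepsilon$ and $\psi=q-Kq$, so that $w=1+a\psi$. Then

$$h\nabla Kw=h\nabla K1+a\,h\nabla K\psi+\mathcal C\psi,$$

where $\mathcal C$ has kernel $\mathcal C(x,y)=h\nabla_xk(x,y)\,(a(y)-a(x))$, and $h\nabla K1=O(h^2)$.

For $x\in\Omega$ we have $|\mathcal C(x,y)|+h|\nabla_y\mathcal C(x,y)|\le C\kappa\tilde k(x,y)$, with constants independent of $\kappa$. By Schur's test, the adjoint of $1_\Omega\mathcal C$ has norm at most $C\kappa$ from $L^2$ into the space normed by $\|(1+\varepsilon\Delta)^{1/2}\cdot\|$. Off $\Omega$ we use $|\mathcal C\psi|\le C$ and Lemma 7. Together these give

$$\|h\nabla K\psi\|\le C\kappa\,\|(1+\varepsilon\Delta)^{-1/2}\psi\|+C_\kappa\big(e(h)+h^2\big).\tag{B.4}$$

We now compare $K$ with $e^{-\varepsilon\Delta}$. Near the diagonal, the heat kernel has the expansion

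$$(4\pi\varepsilon)^{-d/2}e^{-\operatorname{dist}(x,y)^2/4\varepsilon}(u_0+\varepsilon u_1+\cdots),$$

with smooth coefficients and $u_0=1+O(|z|^2)$. The expansion may be differentiated, and away from the diagonal the kernel and its derivatives are $O(\varepsilon^\infty)$ [25, Chapter 2]. The smooth function $\operatorname{dist}(x,y)^2-|z|^2$ vanishes to fourth order on the diagonal. By Schur's test, both $K-e^{-\varepsilon\Delta}$ and $h\nabla(K-e^{-\varepsilon\Delta})$ therefore have norm $O(h^2)$ on $L^2$. So (B.4) remains true when $K$ is replaced by $e^{-\varepsilon\Delta}$ on its left side and in the definition of $\psi$.

Let $n_j$ be the norm of the projection of $q$ onto the spectral range $2^j\le\sqrt\Delta<2^{j+1}$ for $j\ge1$, and onto $\sqrt\Delta<2$ for $j=0$. In terms of $\xi=h\sqrt\Delta$, the two norms in (B.4) are those of $q$ under the multipliers

$$\xi e^{-\xi^2}(1-e^{-\xi^2})\qquad\text{and}\qquad\frac{1-e^{-\xi^2}}{\sqrt{1+\xi^2}}\le\min(\xi^2,\xi^{-1}).$$

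The first is bounded below on $[1,2]$. Taking $h=2^{-j}$ gives the entrywise inequality

$$n\le C\kappa\,Tn+r,\qquad T_{ji}=\min(4^{i-j},2^{j-i}),\qquad r_j=C_\kappa\big(e(2^{-j})+4^{-j}\big).$$

The finitely many small $j$ are covered by enlarging $C_\kappa$.

Let $X$ be the Banach space of sequences that are $o(2^{-j})$ in the first case, or $O(2^{-(1+s)j})$ in the second, with the weighted supremum norm. Then $r\in X$. Summing geometric series shows that $T$ is bounded on $X$ and on $\ell^\infty$. Fix $\kappa$ so that $C\kappa T$ has norm at most $1/2$ on both spaces. Since $n\in\ell^\infty$ and $T$ has nonnegative entries, iteration gives $n\le\sum_{p\ge0}(C\kappa T)^pr$. Hence $n\in X$.

Finally, spectral truncation of $q$ gives $\omega(2^{-j})\le C\sum_i\min(1,4^{i-j})\,n_i$, and this sequence also belongs to $X$. □

Finitely many gradients of elements of $E$ span every tangent space. If the generator converges, then $\nabla f\cdot\nabla Kw\to0$ for all $f\in E$, so $e(h)=o(h)$. Proposition 8 then proves (b).

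Under the rate assumption of (c), part (b) and the first bound in (B.3) give $\|w-1\|=O(h)$. The second bound gives $e(h)=O(h^{1+s})$, and Proposition 8 proves (c). This completes the proof of Theorem 1. □

## Appendix C. Asymptotics for the heat kernel and the spectrum

We work under the hypotheses of Theorem 3 and omit the index $j$. Let

$$\mathcal E(v)=\langle Lv,v\rangle_\pi=\frac1{2\varepsilon}\iint(v(y)-v(x))^2k\,d\nu\,d\nu,\qquad\|v\|_{\mathcal E}^2=\|v\|_{L^2(\pi)}^2+\mathcal E(v).$$

Call the sequence *flat* if every subsequence has a further subsequence along which, for almost every $x$, all blow-ups with fixed center $x$ are multiples of Lebesgue measure.

**Lemma 9.** *Flatness is equivalent to $\beta_h(\mu)\to0$, and also to $\|h\nabla K\nu\|\to0$. It implies that $\mu(B(x,2h))/\mu(B(x,h))\to2^d$ in measure, and that*

$$\|b[\nu]-c_b\|_{L^2(dx+\nu)}\to0\quad\text{for every admissible }b.\tag{C.1}$$

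**Proof.** Suppose that $F\ge0$ and $\int F\,dx\to0$. For each integer $R$, the function $x\mapsto h^{-d}\int_{B(x,Rh)}F\,dy$ tends to zero in $L^1$. Along a subsequence it tends to zero for almost every $x$ and all $R$. Fix such an interior point $x$ and a blow-up there.

If $F=|h\nabla K\nu|^2$, the blow-up satisfies Lemma 6(a). Now let $F$ be the inner integral in $\beta_h$. We have $\mu(B(y,h))\le C_R\,\mu(B(x,h))$ for $y\in B(x,Rh)$. For each center $u\in T_x\mathcal M$, all but countably many spheres are $\tilde\mu$-null, and for the other radii the rescaled masses of balls converge. Fatou's lemma then gives the hypothesis of Lemma 6(b). So either condition implies flatness.

Conversely, assume flatness and pass to a subsequence as in its definition. At almost every $x$, the doubling ratio at radius $sh$ tends to $2^d$ for every $s>0$. The integrand of $\beta_h$ is at most $D+2^d$, so $\beta_h\to0$.

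At the same points $\tilde\nu=du$, and hence $\sup_{B(x,h)}|b[\nu]-c_b|\to0$. These suprema are uniformly bounded, so (A.1) and dominated convergence give (C.1). The components of $h\nabla_xk$ are admissible with $c_b=0$, so $\|h\nabla K\nu\|\to0$. Since the initial subsequence was arbitrary, these limits hold along the whole sequence. □

### C.1. Flatness implies convergence

We transfer functions from the data to $\mathcal M$ by kernel averaging, as in [14]. The next lemma does not use flatness.

**Lemma 10.** *For $v\in L^2(\pi)$ we have $\|Pv\|_{H^1}\le C\|v\|_{\mathcal E}$. For every continuous $\phi$, with $C$ independent of $\phi$,*

$$\|v-\phi\|_{L^2(\pi)}\le C\big(\|Pv-\phi\|+h\|v\|_{\mathcal E}+\|\operatorname{osc}_{B(\cdot,h)}\phi\|\big).\tag{C.2}$$

**Proof.** Let $\gamma(y)^2=\varepsilon^{-1}\int k(y,y')(v(y')-v(y))^2d\nu(y')$, so that $\int\gamma^2d\nu=2\mathcal E(v)$. We have

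$$Pv(x)-v(y)=\frac1{K\nu(x)}\int k(x,y')\,(v(y')-v(y))\,d\nu(y').$$

If $|x-y|\le h$, then $k(x,y')+h|\nabla_xk(x,y')|\le C\tilde k(y,y')$. The Cauchy–Schwarz inequality, (A.1) and (A.3) give

$$|Pv(x)-v(y)|+h|\nabla Pv(x)|\le Ch\,\gamma(y).$$

Both claims follow from the triangle inequality after squaring and integrating against $h^{-d}1_{\{|x-y|\le h\}}\,dx\,d\nu(y)$. The marginals of this measure are comparable to $dx$ and $\pi$. □

The error $Lf-\Delta f$ need not be bounded in $L^2$. Following [13,15], we measure it in the dual of the energy norm.

**Lemma 11.** *If the sequence is flat, then $\pi\to dx$ weakly, and for every $f\in E$,*

$$\sup_{\|v\|_{\mathcal E}\le1}\big|\langle Lf-\Delta f,v\rangle_\pi\big|\to0 .$$

**Proof.** By (C.1), Lemma 5 and (A.1), both $K\nu$ and $K1$ tend to 1 in $L^2(dx+\nu)$. For smooth $\psi$, the symmetry of $k$ gives

$$\int\psi\,K\nu\,dx-\int\psi\,K1\,d\nu=\iint(\psi(y)-\psi(x))\,k\,dy\,d\nu(x).\tag{C.3}$$

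For fixed $\psi$ the right side is $O(h)$. Hence $\nu$ and $\pi$ converge weakly to $dx$.

Fix $\eta\in(0,1)$ and put $\ell=h/\eta$. In what follows, constants do not depend on $\eta$ or $v$, and $o(1)$ refers to $h\to0$ at fixed $\eta$, uniformly in $v$.

Let $\|v\|_{\mathcal E}\le1$ and $u=Pv$. Let $U(x)$ be the normalized average of $u$ against a smooth radial bump supported in $B(x,\ell)$, and set

$$G(x)^2=\ell^{-d}\int e^{-2|x-y|/\ell}\big(u^2+|\nabla u|^2\big)(y)\,dy .$$

Then $G(y)\le e^{|z|/\ell}G(x)$, and $\|G\|_{L^2(dx+\nu)}\le C$ by Lemma 10. Poincaré's inequality on balls gives

$$|U|+|\nabla U|+\ell|\nabla^2U|\le CG,\qquad\|u-U\|\le C\ell .$$

By (C.2), $\|v-U\|_{L^2(\pi)}\le C\ell$. The kernel $h^{-1}(f(y)-f(x))k$ is admissible with $c_b=0$, so (C.1) gives $h\|Lf\|_{L^2(\pi)}\to0$. Therefore $\langle Lf-\Delta f,v-U\rangle_\pi=o(1)$.

It remains to treat $U$. Taylor's formula along a path from $x$ to $y$ gives

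$$|U(y)-U(x)-\nabla U(x)\cdot z|\le C\ell^{-1}|z|^2e^{C|z|/h}G(x).$$

The vector kernel $(2\varepsilon)^{-1}(f(y)-f(x))\,z\,k$ is admissible with $c_b=\nabla f$. Thus

$$\langle Lf,U\rangle_\pi=\frac1{2\varepsilon}\iint(f(y)-f(x))(U(y)-U(x))\,k\,d\nu\,d\nu=\int\nabla f\cdot\nabla U\,d\nu+O(\eta)+o(1).$$

Also $\langle\Delta f,U\rangle_\pi=\int U\Delta f\,d\nu+o(1)$.

Put $\psi=\nabla f\cdot\nabla U-U\Delta f$. Then $|\psi|+\ell|\nabla\psi|\le CG$, so the right side of (C.3) is $O(\eta)$. It follows that $\int\psi\,d\nu=\int\psi\,dx+O(\eta)+o(1)$. Green's formula and the Neumann condition give $\int\psi\,dx=0$. Let $h\to0$ and then $\eta\to0$. □

**Proposition 12.** *A flat sequence satisfies (ii) and (iii), and its eigenvectors converge as in Theorem 2.*

**Proof.** *Heat kernel.* Let $f$ be a Neumann eigenfunction with eigenvalue $\lambda>0$, and take $\varepsilon\lambda\le1$. Lemma 11 says that $(1+L)^{-1/2}(L-\lambda)f\to0$ in $L^2(\pi)$. The spectrum of $L$ lies in $[0,1/\varepsilon]$. On this interval $\Phi(s)=(1-\varepsilon s)^p$ is convex and nonincreasing with values in $[0,1]$, for every integer $p\ge0$. Hence

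$$|\Phi(s)-\Phi(\lambda)|\le\frac{|s-\lambda|}{\max(s,\lambda)}\le C_\lambda\frac{|s-\lambda|}{\sqrt{1+s}} .$$

By the spectral theorem, $P^pf-(1-\varepsilon\lambda)^pf\to0$ in $L^2(\pi)$, uniformly in $p$.

The operator $P$ is uniformly bounded from $L^2(\pi)$ to $L^2$, and $\|Pf-f\|_\infty=O(h)$. One more application of $P$ therefore gives (ii) for $f$. Constants are preserved, so (ii) holds on $E$. It extends to $C(\mathcal M)$, because $E$ is dense there and both evolutions contract the supremum norm.

*Eigenvalues.* Apply the min–max principle to the span of the first $l+1$ Neumann eigenfunctions. Lemma 11 gives $\limsup\lambda_l^\varepsilon\le\lambda_l$.

By Lemma 10 and Rellich's theorem, every subsequence has a further one along which $\lambda_l^\varepsilon\to\lambda_l^*$ and $Pv_l\to u_l$ in $L^2$ for all $l$. Approximate the $u_l$ by continuous functions, and use (C.2) and the weak convergence of $\pi$. This shows that the $u_l$ are orthonormal and that $\langle v_l,f\rangle_\pi\to\int u_lf\,dx$ for continuous $f$.

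For an eigenfunction $f$ with eigenvalue $\lambda$, Lemma 11 now gives $(\lambda_l^*-\lambda)\int u_lf\,dx=0$. So $u_l$ is a Neumann eigenfunction with eigenvalue $\lambda_l^*$. Since $u_0,\dots,u_l$ are orthonormal, $\lambda_l^*\ge\lambda_l$. □

### C.2. Convergence implies flatness

By (A.1) and (A.3), every subsequence has a further one along which, weakly as measures in $x$,

$$\pi\to\varrho\,dx,\qquad\Big(\frac1{2\varepsilon}\int zz^{\mathsf T}k\,d\nu(y)\Big)\,\nu\to A\,\varrho\,dx .$$

Here $\varrho\asymp1$, and $A$ is a bounded measurable field of positive semi-definite matrices. It annihilates normal vectors, because $|z-\Pi_xz|\le C|z|^2$, so we regard $A(x)$ as an operator on $T_x\mathcal M$. For smooth $f$,

$$\mathcal E(f)\to\int A\nabla f\cdot\nabla f\,\varrho\,dx,\qquad\|f\|_{L^2(\pi)}^2\to\int f^2\varrho\,dx.\tag{C.4}$$

The first inequality below is a counterpart, for general measures, of Banaszczyk's bound on the variance of a Gaussian restricted to a lattice [22]. The second describes the case of equality.

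**Lemma 13.** *Along such a subsequence, $\operatorname{tr}A\le d$ almost everywhere, and*

$$\limsup\|h\nabla K\nu\|^2\le C\int(d-\operatorname{tr}A)\,\varrho\,dx .$$

**Proof.** The Gaussian has a positive Fourier transform. Hence $(S,T)_k=S_xT_yk(x,y)$ is a positive semi-definite form on compactly supported distributions in $\mathbb R^n$.

Let $V_i(x)=\Pi_xe_i$ for $1\le i\le n$, where $(e_i)$ is the standard basis. For smooth $\chi$, define $T_i(\phi)=h\int\chi\,V_i\phi\,d\nu$. Differentiating $k$ once in each variable gives

$$0\le\sum_i(T_i,T_i)_k=\iint\chi(x)\chi(y)\Big(\frac{\operatorname{tr}(\Pi_x\Pi_y)}2-\frac{\Pi_xz\cdot\Pi_yz}{4\varepsilon}\Big)k\,d\nu\,d\nu .$$

Up to an error $O(h)$ in the integral, the factor in front of $k$ may be replaced by $\frac12\chi(x)^2(d-|z|^2/2\varepsilon)$. So the sum tends to $\frac12\int\chi^2(d-\operatorname{tr}A)\varrho\,dx$. As $\chi$ is arbitrary, $\operatorname{tr}A\le d$.

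Now take $\chi=1$ and write $KT_i(x)=T_i(k(x,\cdot))$. The Cauchy–Schwarz inequality for the form gives

$$\Big|\int\phi\,KT_i\,dx\Big|^2\le(\phi,\phi)_k\,(T_i,T_i)_k\le C\|\phi\|^2(T_i,T_i)_k .$$

Thus $\|KT_i\|^2\le C(T_i,T_i)_k$. The kernel $(V_{i,x}+V_{i,y})k$ is admissible, so $KT_i=-hV_iK\nu+O(h)$. Finally, $\sum_i(V_iK\nu)^2=|\nabla K\nu|^2$. □

**Proposition 14.** *If the sequence is not flat, then (3) holds along a subsequence, and (ii) fails.*

**Proof.** By Lemma 9, $\|h\nabla K\nu\|$ is bounded below along a subsequence. Refine it so that the limits above exist. By Lemma 13,

$$\operatorname{tr}A\le d\ \text{ a.e.},\qquad\operatorname{tr}A<d\ \text{ on a set of positive volume.}\tag{C.5}$$

*Eigenvalues.* By the arithmetic–geometric mean inequality and monotone convergence, there is $\eta>0$ such that $A'=A+\eta I$ satisfies

$$W:=\int(\det A')^{-1/2}dx>\operatorname{vol}\mathcal M .$$

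Let $\mathcal N(\Lambda)$ be the largest dimension of a space of smooth functions whose nonzero elements satisfy $\int A'\nabla f\cdot\nabla f\,\varrho\,dx<\Lambda\int f^2\varrho\,dx$. By (C.4) and the min–max principle, $\limsup\lambda_l^\varepsilon\le\Lambda$ whenever $l<\mathcal N(\Lambda)$.

Let $c_d$ be $(2\pi)^{-d}$ times the volume of the unit ball of $\mathbb R^d$. We claim that

$$\liminf_{\Lambda\to\infty}\Lambda^{-d/2}\mathcal N(\Lambda)\ge c_dW.\tag{C.6}$$

This is the easy half of Weyl's law for measurable coefficients [23], and we include the argument. Cover $\mathcal M$, up to a null set, by finitely many disjoint open coordinate patches. In each patch, take the cubes of a grid of side $S\Lambda^{-1/2}$ that it contains. Functions supported in different cubes are orthogonal for both quadratic forms, so $\mathcal N(\Lambda)$ is at least the sum of the counts for the separate cubes.

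Let $x$ be a Lebesgue point of the coefficients, and dilate the cube containing $x$ to side $S$. On every finite-dimensional space of test functions, the dilated forms converge to those with coefficients frozen at $x$. The count for this cube is therefore eventually at least $\mathcal N_S(x)$, the number of Dirichlet eigenvalues below 1 of the frozen problem.

By Fatou's lemma, the left side of (C.6) is at least the integral of $S^{-d}\mathcal N_S$ in the coordinates. By Weyl's law for constant coefficients, $S^{-d}\mathcal N_S$ tends, as $S\to\infty$, to $c_d(\det A')^{-1/2}$ times the volume density. A second use of Fatou's lemma proves (C.6).

Weyl's law for $\Delta$ reads $l\sim c_d\operatorname{vol}(\mathcal M)\lambda_l^{d/2}$. Choose $c>0$ with $(1-c)^{d/2}W>\operatorname{vol}\mathcal M$. Then $\mathcal N((1-c)\lambda_l)>l$ for all large $l$, which gives (3).

*Heat kernel.* Suppose that (ii) holds. Let $f$ be smooth with compact support in the interior, fix $t>0$, and put $p=\lfloor t/\varepsilon\rfloor-1$. Since $\|P^pf\|_{\mathcal E}\le\|f\|_{\mathcal E}\le C$, estimate (C.2) gives $P^pf-e^{-t\Delta}f\to0$ in $L^2(\pi)$. The same holds for $f^2$.

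The inequality $I-P^p\le p(I-P)$ and the invariance of $\pi$ give

$$2p\varepsilon\,\mathcal E(f)\ge\int\big(P^p(f^2)-2fP^pf+f^2\big)\,d\pi .$$

Pass to the limit in $\varepsilon$, divide by $2t$, and let $t\to0$. Since $2f\Delta f-\Delta(f^2)=2|\nabla f|^2$, we obtain

$$\int A\nabla f\cdot\nabla f\,\varrho\,dx\ge\int|\nabla f|^2\varrho\,dx .$$

Apply this to $\chi\cos(\xi x_i)$ and $\chi\sin(\xi x_i)$, where $\chi$ is an interior cutoff and $x_1,\dots,x_n$ are the ambient coordinates. Add the $2n$ inequalities, divide by $\xi^2$, and let $\xi\to\infty$. The result is $\int\chi^2(\operatorname{tr}A-d)\varrho\,dx\ge0$ for every $\chi$, which contradicts (C.5). □

### C.3. Proofs of Theorems 2 and 3 and of Corollary 4

Theorem 3 follows from Lemma 9 and Propositions 12 and 14.

For a fixed doubling measure, (i) implies $\beta_h(\mu)\to0$ by dominated convergence. The converse follows by applying Lemma 9 to every sequence $h\to0$. Theorem 2 is therefore Theorem 3 with $\mu_j=\mu$, applied to every sequence $\varepsilon_j\to0$.

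For Corollary 4, let $\hat\mu$ be the empirical measure, and take a maximal $h/4$-separated subset of $\mathcal M$. It has $O(h^{-d})=O(N)$ points, because $\inf_x\mu(B(x,h))\le Ch^d$. By Chernoff's bound and a union bound, with probability tending to one, $\hat\mu$ and $\mu$ agree within a factor 2 on every ball of radius $h/4$ centered at these points. These balls cover $\mathcal M$ with bounded overlap. On this event, therefore, $\hat\mu(B(x,r))\asymp\mu(B(x,r))$ for all $x$ and all $r\ge h$, and $\hat\mu$ satisfies (2) for $r\ge h$ with a fixed constant.

For every ball $B$ we have $\mathbb E|\hat\mu(B)-\mu(B)|\le(\mu(B)/N)^{1/2}$. On the same event it follows that

$$\beta_h(\hat\mu)\le C\beta_h(\mu)+Z_N,\qquad\beta_h(\mu)\le C\beta_h(\hat\mu)+Z_N,$$

where $Z_N\ge0$ and $\mathbb EZ_N\le C\,(N\inf_x\mu(B(x,h)))^{-1/2}\to0$.

Every subsequence has a further one along which, almost surely, $Z_N\to0$ and the event above eventually holds. If the eigenvalues converge in probability, we may also arrange that they all converge almost surely along it. Theorem 3, applied along these subsequences, gives both implications. □
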